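\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\keff}{k_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle {#1},\, {#2} \rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
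\numberwithin{equation}{section}

\title{Kronecker-structured Wasserstein barycenters of Gaussians:\\ a sharp threshold between convexity and NP-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Wasserstein barycenters of centered, nondegenerate Gaussians, where the covariance of the barycenter is required to be a Kronecker product of $k$ factors. For inputs with the same structure, we show that tractability is governed by an \emph{effective order} $\keff=\sum_j(1-\sech(\Delta_j/4))$, in which $\Delta_j$ is the diameter of the $j$th input factors in Hilbert's projective metric. If $\keff\le2$, then eliminating one scalar leaves a convex program with a unique solution, and a Frank-Wolfe method reaches accuracy $\epsilon$ in a number of steps polynomial in the input size and $1/\epsilon$. This covers all matrix-variate Gaussians and requires no commutativity. The value $2$ is exact: every choice of diameters with $\keff>2$ admits spurious local minima, and for every $\delta>0$ inverse-polynomial accuracy is NP-hard on the instances with $\keff\le2+\delta$. For $k=2$ we also treat unstructured inputs. Convexity persists in all dimensions if each input is within a factor $8$ of some Kronecker product in the L\"owner order. Without such an assumption, the problem is NP-hard for a single input.
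\end{abstract}

\section{Introduction}
Given positive definite matrices $C_1,\dots,C_m$ of size $d_1\cdots d_k$ and positive weights $w_i$ that sum to one, we consider the finite-sum problem
\begin{equation}\label{eq:main}
\min_{\substack{\Sigma=X_1\otimes\cdots\otimes X_k\\ X_j\succeq0}}\ \Phi(\Sigma):=\sum_{i=1}^m w_i\,d_W^2(\Sigma,C_i).
\end{equation}
Here $X_j$ has size $d_j$, and $d_W$ is the $2$-Wasserstein distance between centered Gaussians with the given covariances. Gaussians with Kronecker covariance are called \emph{matrix-variate} for $k=2$ and \emph{tensor-variate} in general. They are the standard model for multiway data, because they need $O(\sum_jd_j^2)$ parameters instead of $O(\prod_jd_j^2)$. The unconstrained barycenter of such Gaussians need not belong to the model, so the structure has to be imposed. We call a solution of~\eqref{eq:main} a \emph{Kronecker barycenter}.

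The feasible set of~\eqref{eq:main} is not convex. Nevertheless, in their work on stochastic Riemannian Frank-Wolfe methods, \citet[Lemma~4.2]{ws} found a convex special case: if $C_i=A_i\otimes A_i$, then $X\mapsto\Phi(X\otimes X)$ is convex. Their proof uses the Ando-Lieb concavity theorem \citep{lieb,ando}. Each factor enters with exponent $\half$, and that theorem requires the exponents to sum to at most one. The argument therefore stops at two factors, and it needs inputs that are exact Kronecker products. How far does this hidden convexity reach, and can the problem be solved where it fails?

For tensor-variate inputs $C_i=A_{i1}\otimes\cdots\otimes A_{ik}$, the answer is that factors should be counted fractionally. Let $d_H$ be Hilbert's projective metric, and define the \emph{effective order} by
\begin{equation}\label{eq:keff}
\keff:=\sum_{j=1}^k\Bigl(1-\sech\frac{\Delta_j}{4}\Bigr),\qquad \Delta_j:=\max_{i,l}\,d_H(A_{ij},A_{lj}).
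\end{equation}
A factor shared by all inputs counts zero, and no factor counts as much as one. We prove that the problem passes from convex to NP-hard at $\keff=2$.

\subsection{Summary of main contributions}
\begin{itemize}
\item For tensor-variate inputs with $\keff\le2$, problem~\eqref{eq:main} becomes a convex program once the scale of $\Sigma$ is eliminated, and it has exactly one local minimizer (Theorem~\ref{thm:convex}). The condition involves neither the dimensions nor the number of inputs. It always holds for $k=2$. For $k=3$ it holds when all factors have condition number at most $17+12\sqrt2\approx34$. The proof rests on a noncommutative inequality of Birkhoff-Hopf type (Lemma~\ref{lem:hopf}).
\item The threshold is exact in two senses. For every tuple of diameters with $\keff>2$, two inputs suffice to create a spurious local minimum (Theorem~\ref{thm:sharp}). For every $\delta>0$, inverse-polynomial accuracy is NP-hard on instances with $k=3$ and $\keff\le2+\delta$ (Theorem~\ref{thm:hard3}).
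\item For $k=2$, convexity holds for all inputs with $A_i\otimes B_i\preceq C_i\preceq8\,A_i\otimes B_i$, where $A_i,B_i\succ0$ are arbitrary (Theorem~\ref{thm:robust}). In contrast, finding the two-factor Kronecker product nearest in $d_W$ to one arbitrary matrix is NP-hard (Theorem~\ref{thm:hard2}).
\item In both convex cases, a Frank-Wolfe method with a closed-form oracle converges to the global optimum in polynomially many steps. For well-conditioned inputs, a stochastic version has sample complexity independent of $m$ and of the dimensions (Theorem~\ref{thm:fw}).
\end{itemize}
Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Factors & Inputs & Status & Reference\\
\midrule
$2$, tied & $A_i\otimes A_i$ & convex & \citet{ws}\\
any $k$ & Kronecker, $\keff\le2$ & convex & Theorem~\ref{thm:convex}\\
$3$ & Kronecker, $\keff\le2+\delta$ & NP-hard & Theorem~\ref{thm:hard3}\\
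$2$ & within a factor $8$ of Kronecker & convex & Theorem~\ref{thm:robust}\\
$2$ & one arbitrary input & NP-hard & Theorem~\ref{thm:hard2}\\
\bottomrule
\end{tabular}
\caption{Complexity of~\eqref{eq:main}. In our results, ``convex'' refers to the reformulation of Section~\ref{sec:scale}, and hardness refers to inverse-polynomial accuracy.}
\label{tab}
\end{table}

\subsection{Related work}
For $k=1$, problem~\eqref{eq:main} is the usual Gaussian barycenter problem. It is convex \citep{ac,bjl} and has fast first-order algorithms \citep{acgs,afham}. For $k=2$, besides the lemma of \citet{ws}, the closest work is that of \citet{yz}. They study Bures geodesics between Kronecker products and solve restricted barycenter problems in which the factors commute or only one factor varies. For exact two-factor inputs, convexity can also be deduced quickly from the concavity of the squared fidelity \citep{jozsa}. We are not aware of earlier convexity results for $k\ge3$ or for inputs that are not Kronecker products.

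For diagonal inputs, \eqref{eq:main} is the best rank-one approximation of a nonnegative tensor. There, the contraction theorems of \citet{birkhoff} and \citet{hopf} give sufficient conditions for uniqueness and for convergence of power iterations \citep{gt,ght}. Our use of Hilbert's metric comes from that literature, although we bound a Hessian and do not construct a contraction. To pass from matrices to probability vectors we use two ideas from quantum estimation: rank-one decompositions of a state \citep{tp}, and a common decomposition of two matrices \citep{matsumoto}.

Other losses behave differently. The nearest two-factor Kronecker product in Frobenius norm is given by a singular value decomposition \citep{vlp}, and the Gaussian negative log-likelihood is geodesically convex in the factors \citep{wiesel}. For $m=1$ and $k=2$, problem~\eqref{eq:main} is the real version of computing the doubly minimized sandwiched R\'enyi mutual information of order $\half$; see \citet{burri}. Finally, the theorem of \citet{ms} is a standard source of hardness for tensor problems \citep{hl}. The point of our reduction from it is to stay arbitrarily close to the convex regime.

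\section{Background and Notation}
All matrices are real. We write $\norm{\cdot}_1$ for the trace norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\Dc_d$ for the set of $d\times d$ positive semidefinite matrices of trace one.

\subsection{Fidelity and Hilbert's metric}
For $X,A\succeq0$ we have \citep{bjl}
\[
d_W^2(X,A)=\tr X+\tr A-2F(X,A),\qquad F(X,A):=\tr\bigl(A^{1/2}XA^{1/2}\bigr)^{1/2}.
\]
The \emph{fidelity} $F(X,A)$ is the sum of the square roots of the eigenvalues of $XA$. It is symmetric, continuous, and multiplicative under Kronecker products. In each argument it is monotone and homogeneous of degree $\half$. For any matrix $M$ of compatible size,
\begin{equation}\label{eq:cong}
F(MXM^T,A)=F(X,M^TAM),\qquad F(X,MM^T)=\norm{X^{1/2}M}_1 .
\end{equation}
Applying the triangle inequality to the second identity gives
\begin{equation}\label{eq:subadd}
F(X,A+B)\le F(X,A)+F(X,B),\qquad F(X,\diag(c)^2)\le\sum\nolimits_rc_r\sqrt{X_{rr}}\quad(c\ge0).
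\end{equation}
The last inequality is an equality when $X$ is diagonal.

For $A,B\succ0$, \emph{Hilbert's projective metric} is
\[
d_H(A,B):=\log\frac{\lambda_{\max}(A^{-1}B)}{\lambda_{\min}(A^{-1}B)}.
\]
It is unchanged by rescaling either argument, so~\eqref{eq:keff} does not depend on how the factors are normalized. It is also invariant under a common congruence. Operator monotonicity of the square root gives
\begin{equation}\label{eq:half}
d_H(A^{1/2},B^{1/2})\le\half\,d_H(A,B).
\end{equation}
We will use the effective order in the form
\begin{equation}\label{eq:theta}
\frac{\keff}{2}=\sum_{j=1}^k\frac{\theta_j^2}{1+\theta_j^2},\qquad\theta_j:=\tanh\frac{\Delta_j}{8}.
\end{equation}

\subsection{Eliminating the scale}\label{sec:scale}
For a tuple $X=(X_1,\dots,X_k)$, let
\[
\Psi(X):=\sum\nolimits_iw_iF(X_1\otimes\cdots\otimes X_k,C_i),\qquad\Xc:=\Dc_{d_1}\times\cdots\times\Dc_{d_k}.
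\]
Every nonzero feasible $\Sigma$ is uniquely of the form $s^2X_1\otimes\cdots\otimes X_k$ with $s>0$ and $X\in\Xc$, and
\[
\Phi(\Sigma)=\sum\nolimits_iw_i\tr C_i+(s-\Psi(X))^2-\Psi(X)^2 .
\]
Hence the optimal scale is $s=\Psi(X)>0$. Local and global minimizers of~\eqref{eq:main} correspond to local and global maximizers in
\begin{equation}\label{eq:max}
\Psi_*:=\max_{X\in\Xc}\Psi(X).
\end{equation}
This is a convex program when $\log\Psi$ is concave. We call $X\in\Xc$ \emph{$\epsilon$-accurate} if $\Psi(X)^2\ge(1-\epsilon)\Psi_*^2$. Equivalently, its optimally scaled product $\Sigma$ satisfies $\Phi(\Sigma)-\Phi(\Sigma_*)\le\epsilon\tr\Sigma_*$, where $\Sigma_*$ solves~\eqref{eq:main}.

\begin{lem}[Uniqueness]\label{lem:unique}
Suppose that $\log\Psi$ is concave on positive definite tuples. Then $\Psi$ has exactly one local maximizer on $\Xc$, and its factors are positive definite.
\end{lem}
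\begin{proof}
By continuity, $\log\Psi$ is concave on $\Xc$, so local maximizers are global. Let $X\in\Xc$ have a singular factor $X_j$, and replace this factor by $(1-t)X_j+tI/d_j$. The product becomes $\Sigma_t=(1-t)\Sigma+t\Sigma'$, where $\Sigma'$ has rank larger than $r:=\operatorname{rank}\Sigma$. By Weyl's monotonicity theorem, the $r$ largest eigenvalues of $C_i^{1/2}\Sigma_tC_i^{1/2}$ are at least $1-t$ times their values at $t=0$, and the next one is at least $ct$ for some $c>0$. The new value of $\Psi$ is thus at least $\sqrt{1-t}\,\Psi(X)+\sqrt{ct}$, so $X$ is not a maximizer.

If there were two maximizers, $\Psi$ would be constant on the segment between them. Since $\Psi$ is real-analytic on positive definite tuples, it would stay constant along that line until a factor becomes singular. This would give a singular maximizer.
\end{proof}

\subsection{Second derivatives of the fidelity}
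Let $S\succ0$ have eigenvalues $s_a$, and let $H$ be symmetric with entries $H_{ab}$ in an orthonormal eigenbasis of $S$. Define
\[
Q_S(H):=\sum_{a,b}\frac{2s_as_b}{s_a+s_b}H_{ab}^2 .
\]
\begin{lem}\label{lem:Q}
Let $S\succ0$ and let $H$ be symmetric.
\begin{enumerate}
\item[(i)] If $S=(\Sigma^{1/2}C\Sigma^{1/2})^{1/2}$, then as $H\to0$,
\[
F(\Sigma^{1/2}(I+H)\Sigma^{1/2},C)=\tr S+\half\tr(SH)-\tfrac18Q_S(H)+O(\norm{H}_F^3).
\]
\item[(ii)] There is a matrix $K$ such that $K+K^T=2H$, $KS$ is symmetric, and $Q_S(H)=\tr(SK^TK)$.
\item[(iii)] If $S=\sum_rq_ru_ru_r^T$, where the $u_r$ form a basis of unit vectors that need not be orthogonal, then $Q_S(H)\ge\sum_rq_r(u_r^THu_r)^2$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By~\eqref{eq:cong}, the left side is $\tr(S^2+SHS)^{1/2}$. Expand the square root as $S+Y_1+Y_2+\cdots$, where $SY_1+Y_1S=SHS$ and $SY_2+Y_2S=-Y_1^2$. Then $(Y_1)_{ab}=\frac{s_as_b}{s_a+s_b}H_{ab}$. Hence $\tr Y_1=\half\tr(SH)$ and $\tr Y_2=-\half\tr(S^{-1}Y_1^2)=-\frac18Q_S(H)$.

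(ii) Take $K_{ab}=\frac{2s_a}{s_a+s_b}H_{ab}$.

(iii) For symmetric $Z$ we have $\tr(ZS^{-1}Z)=\sum_{a,b}\frac{s_a+s_b}{2s_as_b}Z_{ab}^2$. Completing the square in each entry gives $Q_S(H)\ge2\tr(ZH)-\tr(ZS^{-1}Z)$. Put $h_r=u_r^THu_r$ and $Z=\sum_rq_rh_ru_ru_r^T$. Since the $u_r$ form a basis, $ZS^{-1}Z=\sum_rq_rh_r^2u_ru_r^T$. Both traces therefore equal $\sum_rq_rh_r^2$.
\end{proof}

\section{Convexity}
We first treat tensor-variate inputs and show that the resulting condition is sharp. We then turn to inputs without Kronecker structure.

\subsection{Tensor-variate inputs}
\begin{theorem}[Convexity up to effective order two]\label{thm:convex}
Let $C_i=A_{i1}\otimes\cdots\otimes A_{ik}$ with $A_{ij}\succ0$ and $\keff\le2$. Then $\log\Psi$ is jointly concave on positive definite tuples. In particular, \eqref{eq:main} has exactly one local minimizer.
\end{theorem}

The Hessian of $\log\Psi$ consists of a negative term for each factor and a cross term for each pair of factors. The following lemma lets us compare the two.

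\begin{lem}[Noncommutative Birkhoff-Hopf inequality]\label{lem:hopf}
Let $S_1,\dots,S_m\succ0$ have trace one and pairwise Hilbert distances at most $D$. Let $p$ be a probability vector, and let $E$ be symmetric with $\sum_ip_i\tr(S_iE)=0$. Then
\[
\sum\nolimits_ip_i\bigl(\tr S_iE\bigr)^2\le\tanh^2(D/4)\sum\nolimits_ip_i\,Q_{S_i}(E).
\]
\end{lem}
\begin{proof}
Write $e_i=\tr(S_iE)$, $Q_i=Q_{S_i}(E)$ and $\theta=\tanh(D/4)$. We may assume that some $p_ie_i\ne0$. It suffices to show that
\begin{equation}\label{eq:pair}
e_i+|e_l|\le\theta^2\Bigl(\frac{Q_i}{e_i}+\frac{Q_l}{|e_l|}\Bigr)\qquad\text{whenever }e_i>0>e_l .
\end{equation}
Indeed, multiply~\eqref{eq:pair} by $p_ip_le_i|e_l|$, sum over all such pairs, and divide by $\sum_{e_i>0}p_ie_i=\sum_{e_l<0}p_l|e_l|$.

Fix a pair, and put $\alpha=e_i$ and $\beta=|e_l|$. Two positive definite matrices are simultaneously diagonalizable by congruence. So there is a basis of unit vectors $u_r$ with
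\[
S_i=\sum\nolimits_rq_ru_ru_r^T,\qquad S_l=\sum\nolimits_rq_r'u_ru_r^T .
\]
Here $q$ and $q'$ are positive probability vectors, and the ratios $q_r/q_r'$ are the eigenvalues of $S_l^{-1}S_i$. Let
\[
h_r=u_r^TEu_r,\qquad n_r=\frac{q_r}{\alpha}+\frac{q_r'}{\beta},\qquad\pi_r=\frac{q_r}{\alpha n_r}\in(0,1).
\]
Then $\sum_rn_rh_r=0$ and $\sum_rn_r\pi_rh_r=1$. The weights $n_r$ have total mass $\frac{\alpha+\beta}{\alpha\beta}$, and the weighted mean of the $\pi_r$ is $\bar\pi=\frac{\beta}{\alpha+\beta}$. Let $V$ be their weighted variance. By the Cauchy-Schwarz inequality and Lemma~\ref{lem:Q}(iii),
\begin{equation}\label{eq:cs}
1=\Bigl(\sum\nolimits_rn_r(\pi_r-\bar\pi)h_r\Bigr)^2\le\frac{\alpha+\beta}{\alpha\beta}\,V\sum\nolimits_rn_rh_r^2\le\frac{\alpha+\beta}{\alpha\beta}\,V\Bigl(\frac{Q_i}{\alpha}+\frac{Q_l}{\beta}\Bigr).
\end{equation}

It remains to bound $V$. Let $\pi_-$ and $\pi_+$ be the smallest and largest $\pi_r$. Averaging $(\pi_+-\pi_r)(\pi_r-\pi_-)\ge0$ gives $V\le(\pi_+-\bar\pi)(\bar\pi-\pi_-)$, as in \citet{bd}. Let $o_-,\bar o,o_+$ be the odds $\pi/(1-\pi)$ of $\pi_-,\bar\pi,\pi_+$. The odds of $\pi_r$ equal $\beta q_r/(\alpha q_r')$, so $o_+/o_-\le e^D$. Therefore
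\[
\frac{V}{\bar\pi(1-\bar\pi)}\le\frac{o_++o_--\bar o-o_+o_-/\bar o}{o_++o_-+1+o_+o_-}\le\Bigl(\frac{\sqrt{o_+}-\sqrt{o_-}}{\sqrt{o_+}+\sqrt{o_-}}\Bigr)^2\le\theta^2,
\]
where the middle step applies the AM-GM inequality to both numerator and denominator. Inserting $V\le\theta^2\alpha\beta/(\alpha+\beta)^2$ into~\eqref{eq:cs} proves~\eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Fix a positive definite tuple $X$. Every line through $X$ has the form $X_j(t)=X_j^{1/2}(I+tH_j)X_j^{1/2}$ with symmetric $H_j$. Define
\[
S_{ij}=\frac{(X_j^{1/2}A_{ij}X_j^{1/2})^{1/2}}{F(X_j,A_{ij})},\qquad p_i=\frac{w_i\prod_jF(X_j,A_{ij})}{\Psi(X)} .
\]
The $S_{ij}$ have trace one, $p$ is a probability vector, and $d_H(S_{ij},S_{lj})\le\Delta_j/2$ by~\eqref{eq:half}. Split $H_j=E_j+c_jI$ with $c_j=\sum_ip_i\tr(S_{ij}H_j)$, and put
\[
e_{ij}=\tr(S_{ij}E_j),\qquad q_j=\sum\nolimits_ip_iQ_{S_{ij}}(E_j).
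\]
Then $\sum_ip_ie_{ij}=0$, so Lemma~\ref{lem:hopf} gives
\begin{equation}\label{eq:ej}
\sum\nolimits_ip_ie_{ij}^2\le\theta_j^2q_j .
\end{equation}
By Lemma~\ref{lem:Q}(i) and multiplicativity of the fidelity,
\[
\frac{\Psi(X(t))}{\Psi(X)}=\sum_ip_i\prod_j\Bigl(1+\frac t2(e_{ij}+c_j)-\frac{t^2}{8}\bigl(Q_{S_{ij}}(E_j)+2c_je_{ij}+c_j^2\bigr)\Bigr)+O(t^3).
\]
The terms linear in the $e_{ij}$ average to zero. Taking the logarithm, we find
\begin{equation}\label{eq:hess}
4\,\frac{d^2}{dt^2}\Big|_{t=0}\log\Psi(X(t))=-2\sum_jc_j^2+\sum_{j\ne l}\sum_ip_ie_{ij}e_{il}-\sum_jq_j ,
\end{equation}
where $(j,l)$ runs over ordered pairs. We bound the last two terms by
\begin{align*}
\sum_{j\ne l}\sum_ip_ie_{ij}e_{il}-\sum_jq_j
&\overset{(1)}{\le}\Bigl(\sum_j\theta_j\sqrt{q_j}\Bigr)^2-\sum_j(1+\theta_j^2)q_j\\
&\overset{(2)}{\le}\Bigl(\frac{\keff}{2}-1\Bigr)\sum_j(1+\theta_j^2)q_j\;\le\;0 .
\end{align*}
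Step (1) uses the Cauchy-Schwarz inequality in $i$ and~\eqref{eq:ej}. Step (2) uses the Cauchy-Schwarz inequality in $j$ and~\eqref{eq:theta}. Thus~\eqref{eq:hess} is nonpositive, and Lemma~\ref{lem:unique} gives uniqueness.
\end{proof}

\begin{cor}\label{cor:cond}
For tensor-variate inputs, the conclusion of Theorem~\ref{thm:convex} holds if $k\le2$. It also holds if all $A_{ij}$ have condition number at most $\kappa$ and $k(\sqrt\kappa-1)^2\le2(\kappa+1)$. For $k=3$ this condition reads $\kappa\le17+12\sqrt2$.
\end{cor}
\begin{proof}
We always have $\keff<k$. In the second case $\Delta_j\le2\log\kappa$, so each factor contributes at most $1-2\sqrt\kappa/(\kappa+1)$ to $\keff$.
\end{proof}

If $C_i=A_i^{\otimes k}$ and $\keff\le2$, then uniqueness and symmetry force $X_1=\dots=X_k$ at the maximizer of~\eqref{eq:max}. In particular, tying the two factors as \citet{ws} do loses nothing for their inputs.

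\subsection{Sharpness}
\begin{theorem}[Spurious minima]\label{thm:sharp}
Let $\Delta_1,\dots,\Delta_k\ge0$ be any numbers for which $\keff>2$. There are two weighted inputs with $2\times2$ diagonal factors and exactly these diameters such that~\eqref{eq:main} has a local minimizer that is not global.
\end{theorem}
\begin{proof}
Index the inputs by $\pm$, and let $A_{\pm,j}=\diag(1\pm\theta_j,1\mp\theta_j)^2$. Then $d_H(A_{+,j},A_{-,j})=4\log\frac{1+\theta_j}{1-\theta_j}=\Delta_j$. Write the diagonal of $X_j\in\Dc_2$ as $(\cos^2(\frac\pi4-\phi_j),\sin^2(\frac\pi4-\phi_j))$ with $|\phi_j|\le\frac\pi4$. By~\eqref{eq:subadd},
\[
\Pi_\pm(X):=2^{-k/2}\prod_jF(X_j,A_{\pm,j})\le\prod_j(\cos\phi_j\pm\theta_j\sin\phi_j),
\]
with equality for diagonal factors. Hence $\Pi_+\Pi_-\le1$ on $\Xc$. For diagonal factors with $\phi_j=t\theta_j/(1+\theta_j^2)$, a Taylor expansion gives
\[
\frac{\Pi_++\Pi_-}{2}=1+\frac{t^2}{2}\cdot\frac{\keff}{2}\Bigl(\frac{\keff}{2}-1\Bigr)+O(t^3),
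\]
which exceeds $1$ for small $t\neq0$. Swapping the two coordinates in every factor exchanges $\Pi_+$ and $\Pi_-$. So the average exceeds $1$ somewhere on the compact set $\Xc_-=\{X\in\Xc:\Pi_+\le\Pi_-\}$.

Choose $w_+$ slightly larger than $\half$, so that $2^{-k/2}\Psi=w_+\Pi_++w_-\Pi_-$ still exceeds $1$ at that point. Where $\Pi_+=\Pi_-$, this function is at most $1$. Its maximum over $\Xc_-$ is therefore attained where $\Pi_+<\Pi_-$, and is a local maximum on $\Xc$. Since $w_+>w_-$, the swapped point has a strictly larger value.
\end{proof}

The factors in this example have condition number $e^{\Delta_j/2}$, so the bound on $\kappa$ in Corollary~\ref{cor:cond} is sharp as well.

\subsection{Inputs without Kronecker structure}
Estimated covariances are at best approximately Kronecker. The fidelity then no longer factorizes, and a different argument is needed.

\begin{theorem}[Robust convexity for two factors]\label{thm:robust}
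Let $A,B\succ0$ and $A\otimes B\preceq C\preceq8\,A\otimes B$. Then $(X_1,X_2)\mapsto F(X_1\otimes X_2,C)$ is jointly concave. Consequently, if $k=2$ and $A_i\otimes B_i\preceq C_i\preceq8\,A_i\otimes B_i$ for all $i$, then $\Psi$ is concave and~\eqref{eq:main} has exactly one local minimizer.
\end{theorem}

The proof writes the negative Hessian as a sum of three terms and compares each with its value for an exact Kronecker product. The comparison is provided by the next lemma.

\begin{lem}\label{lem:compare}
Let $0\prec S_0\preceq S\preceq\sqrt8\,S_0$ with $\tr S_0=1$. For square matrices, write $\ip uv_0=\tr(S_0u^Tv)$ and $\norm u_0^2=\ip uu_0$. Let $\Gamma(u,v):=\half u^Tu+u^Tv+v^Tu+v^Tv$.
\begin{enumerate}
\item[(i)] If $\ip uv_0=0$, then $\tr(S\,\Gamma(u,v))\ge\frac{23}{50}\norm u_0^2$.
\item[(ii)] If $\ip Iz_0=0$, then $\tr(S(z+z^T))\le\frac{46}{25}\norm z_0$.
\end{enumerate}
\end{lem}
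\begin{proof}
Note that $\sqrt8\le1+\frac{46}{25}$. If $P\succeq0$ and $M+P\succeq0$, then
\begin{equation}\label{eq:MP}
\tr(SM)=\tr(S(M+P))-\tr(SP)\ge\tr(S_0M)-\tfrac{46}{25}\tr(S_0P).
\end{equation}
(i) Take $M=\Gamma(u,v)$ and $P=\frac1{46}(5v-u)^T(5v-u)$. Then
\[
46(M+P)=24u^Tu+41(u^Tv+v^Tu)+71v^Tv\succeq0,
\]
because $24\cdot71>41^2$. The right side of~\eqref{eq:MP} equals $\half\norm u_0^2+\norm v_0^2-\norm v_0^2-\frac1{25}\norm u_0^2$.

(ii) We may assume $\nu:=\norm z_0>0$. Take $M=-z-z^T$ and $P=\frac1{2\nu}(\nu I+z)^T(\nu I+z)$. Then $M+P=\frac1{2\nu}(\nu I-z)^T(\nu I-z)\succeq0$, while $\tr(S_0M)=0$ and $\tr(S_0P)=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
By continuity it suffices to check the Hessian at $X_1,X_2\succ0$. Put $\Sigma=X_1\otimes X_2$ and $S=(\Sigma^{1/2}C\Sigma^{1/2})^{1/2}$. Operator monotonicity of the square root gives $S_0\preceq S\preceq\sqrt8\,S_0$, where
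\[
S_0=\sigma_1\otimes\sigma_2,\qquad\sigma_1=(X_1^{1/2}AX_1^{1/2})^{1/2},\qquad\sigma_2=(X_2^{1/2}BX_2^{1/2})^{1/2}.
\]
After rescaling $A$, $B$ and $C$, we may assume $\tr\sigma_1=\tr\sigma_2=1$. We identify a matrix $u$ on the first factor with $u\otimes I$, and likewise on the second. Matrices on different factors then commute.

Along $X_j(t)=X_j^{1/2}(I+tH_j)X_j^{1/2}$, the product is $\Sigma^{1/2}(I+t(H_1+H_2)+t^2H_1H_2)\Sigma^{1/2}$. By Lemma~\ref{lem:Q}(i) and (ii), the second derivative of the fidelity at $t=0$ is
\[
\tr(SH_1H_2)-\tfrac14Q_S(H_1+H_2)=-\tfrac14\tr(SG),\qquad G:=K^TK-4H_1H_2,
\]
for some $K$ with $K+K^T=2(H_1+H_2)$. We must show that $\tr(SG)\ge0$.

Let $c_j=\tr(\sigma_jH_j)$. Applying Lemma~\ref{lem:Q}(ii) to $\sigma_j$ and $H_j-c_jI$ gives a matrix $a_j$ on the $j$th factor such that
\[
a_j+a_j^T=2(H_j-c_jI),\qquad a_j\sigma_j\text{ is symmetric},\qquad\tr(\sigma_ja_j)=0 .
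\]
Put $a_\pm=a_1\pm a_2$ and $z=a_1a_2$. Then $K=a_++(c_1+c_2)I+\Omega$ with $\Omega$ antisymmetric. Expanding,
\begin{align*}
K^TK&=(a_++\Omega)^T(a_++\Omega)+(c_1+c_2)(a_++a_+^T)+(c_1+c_2)^2I,\\
4H_1H_2&=z+z^T+\half(a_+^Ta_+-a_-^Ta_-)+2c_2(a_1+a_1^T)+2c_1(a_2+a_2^T)+4c_1c_2I .
\end{align*}
Subtracting gives
\begin{equation}\label{eq:G}
G=\Gamma(a_+,\Omega)+\Gamma\bigl(a_-,(c_1-c_2)I\bigr)-(z+z^T).
\end{equation}
Since $a_+S_0$ is symmetric and $\Omega$ is antisymmetric, $\ip{a_+}{\Omega}_0=0$. Since $S_0$ is a product and $\tr(\sigma_ja_j)=0$, we also have $\ip{a_-}{I}_0=\ip Iz_0=\ip{a_1}{a_2}_0=0$. With $N=\norm{a_1}_0^2+\norm{a_2}_0^2$, it follows that $\norm{a_\pm}_0^2=N$ and $\norm z_0=\norm{a_1}_0\norm{a_2}_0\le N/2$. Lemma~\ref{lem:compare} applies to each term of~\eqref{eq:G} and yields
\[
\tr(SG)\ge\tfrac{23}{50}N+\tfrac{23}{50}N-\tfrac{23}{25}N=0 .
\]
Finally, a positive concave function is log-concave, so Lemma~\ref{lem:unique} gives uniqueness.
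\end{proof}

\begin{rmk}\label{rmk:18}
The constant $8$ cannot be replaced by $18$. Let $v=(1,0,0,1)^T/\sqrt2$ and $C=I_4+(r^2-1)vv^T$ with $r\ge1$, so that $I\preceq C\preceq r^2I$. For $X=\diag(1+t,1-t)$, the identity $\tr M^{1/2}=(\tr M+2\sqrt{\det M})^{1/2}$ for $2\times2$ matrices $M\succeq0$ gives
\[
F(X\otimes X,C)=2\sqrt{1-t^2}+\sqrt{(r+1)^2+(r-1)^2t^2}.
\]
The second derivative at $t=0$ is positive as soon as $r^2>9+4\sqrt5\approx17.94$.
\end{rmk}

\section{Algorithm}
In the convex cases, \eqref{eq:max} can be solved without projections. For a parameter $L\ge1$, let
\[
\Kc_j:=\Bigl\{Z\in\Dc_{d_j}:\ \tfrac{1}{Ld_j}I\preceq Z\preceq\tfrac{L}{d_j}I\Bigr\},\qquad\Kc:=\Kc_1\times\cdots\times\Kc_k .
\]
Maximizing $\tr(gZ)$ over $\Kc_j$ takes one eigendecomposition. The maximizer has the eigenvectors of $g$. Its eigenvalues start at the lower bound, and the remaining trace is assigned greedily to the top eigenvectors. Algorithm~\ref{alg} is the standard Euclidean (stochastic) Frank-Wolfe method on $\Kc$, and the recursion in its analysis is the usual one \citep{hazanluo}.

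\begin{algorithm}[ht]
\caption{Frank-Wolfe for Kronecker barycenters}\label{alg}
\begin{algorithmic}[1]
\State Set $X^0_j=I/d_j$ for $j=1,\dots,k$.
\For{$t=0,1,\dots$}
\State \emph{Exact version:} let $g=\nabla\Psi(X^t)$.
\State \emph{Stochastic version:} draw $(t+4)^2$ indices $i$ independently from $w$, and let $g$ be the average of the gradients of $X\mapsto F(\bigotimes_jX_j,C_i)$ at $X^t$.
\State $Z_j\gets\argmax_{Z\in\Kc_j}\tr(g_jZ)$ for each $j$.
\State $X^{t+1}\gets X^t+\eta_t(Z-X^t)$, where $\eta_t=2/(t+4)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global convergence]\label{thm:fw}
Suppose that $\log\Psi$ is concave, as in Theorems~\ref{thm:convex} and~\ref{thm:robust}.
\begin{enumerate}
\item[(i)] If $L\ge\max\{2,d_1,\dots,d_k\}$, the exact version satisfies $\log\frac{\Psi_*}{\Psi(X^t)}\le\frac kL+\frac{4kL^4}{t+4}$.
\item[(ii)] If $I\preceq C_i\preceq LI$ for all $i$, both versions satisfy $\E\log\frac{\Psi_*}{\Psi(X^t)}\le\frac{4kL^4}{t+4}$.
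\end{enumerate}
\end{theorem}

We first bound the loss from one step.

\begin{lem}\label{lem:step}
For $X,Z\in\Kc$ and $0\le\eta\le\half$,
\[
\log\Psi(X+\eta(Z-X))\ge\log\Psi(X)+\eta\ip{\nabla\log\Psi(X)}{Z-X}-\half kL^4\eta^2 .
\]
\end{lem}
\begin{proof}
Let $H_j=X_j^{-1/2}Z_jX_j^{-1/2}-I$, so that $-I\preceq H_j\preceq L^2I$. Put $M=\bigotimes_j(I+\eta H_j)$, $\Sigma=\bigotimes_jX_j$ and $S_i=(\Sigma^{1/2}C_i\Sigma^{1/2})^{1/2}$. The matrix $\bar S=\sum_iw_iS_i/\Psi(X)$ has trace one. By~\eqref{eq:cong}, the $i$th fidelity at the new point is $\norm{M^{1/2}S_i}_1\ge\tr(M^{1/2}S_i)$. Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $x\ge-\half$ now give
\[
\log\frac{\Psi(X+\eta(Z-X))}{\Psi(X)}\ge\log\tr(\bar SM^{1/2})\ge\half\tr(\bar S\log M)\ge\frac\eta2\sum_j\tr(\bar SH_j)-\half kL^4\eta^2,
\]
where $H_j$ acts on the $j$th factor. By Lemma~\ref{lem:Q}(i), $\half\sum_j\tr(\bar SH_j)$ is the directional derivative of $\log\Psi$.
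\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fw}]
Let $X^\circ$ maximize $\Psi$ on $\Kc$, and put $h_t=\log(\Psi(X^\circ)/\Psi(X^t))$. Lemma~\ref{lem:step}, the choice of $Z$ and concavity give
\[
h_{t+1}\le(1-\eta_t)h_t+\eta_t\xi_t+\half kL^4\eta_t^2,\qquad\xi_t:=\frac{\ip{g-\nabla\Psi(X^t)}{Z-X^\circ}}{\Psi(X^t)} .
\]
Since $X_j^\circ\preceq LX_j^0$, we have $h_0\le\frac k2\log L\le kL^4$. If $\E\xi_t\le\half kL^4\eta_t$ for all $t$, induction yields $\E h_t\le4kL^4/(t+4)$.

(i) Here $\xi_t=0$. If $X^*$ solves~\eqref{eq:max}, then $(1-\frac1L)X^*+\frac1LX^0\in\Kc$. By monotonicity, $\Psi(X^\circ)\ge(1-\frac1L)^{k/2}\Psi_*\ge e^{-k/L}\Psi_*$.

(ii) At a positive definite tuple $X$, the gradient of the $i$th fidelity with respect to $X_j$ is $G_{ij}=\half X_j^{-1/2}S_i^{(j)}X_j^{-1/2}$. Here $S_i$ is as in Lemma~\ref{lem:step}, and $S_i^{(j)}$ is its partial trace onto the $j$th factor. Since $\Sigma^{1/2}\preceq S_i\preceq\sqrt L\,\Sigma^{1/2}$,
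\begin{equation}\label{eq:grad}
\half\tau_jX_j^{-1/2}\preceq G_{ij}\preceq\half\sqrt L\,\tau_jX_j^{-1/2},\qquad\Psi(X)\ge\tau_j\tr X_j^{1/2},\qquad\tau_j:=\prod_{l\ne j}\tr X_l^{1/2}.
\end{equation}
The maximizer $X^*$ is positive definite by Lemma~\ref{lem:unique}, so there $\sum_iw_iG_{ij}$ is a multiple of $I$. By~\eqref{eq:grad}, each $X_j^*$ has condition number at most $L$. Thus $X^*\in\Kc$ and $\Psi(X^\circ)=\Psi_*$.

On $\Kc$ we have $\tr X_j^{-1}\le Ld_j^2$ and $\tr X_j^{1/2}\ge\sqrt{d_j/L}$. So~\eqref{eq:grad} gives $\norm{G_{ij}}_F\le\half L^{3/2}\sqrt{d_j}\,\Psi(X)$. The Frobenius diameter of $\Kc_j$ is at most $\sqrt{2L/d_j}$. Averaging $(t+4)^2$ independent samples therefore gives $\E\xi_t\le kL^2/(t+4)\le\half kL^4\eta_t$.
\end{proof}

\begin{cor}\label{cor:fw}
If $\log\Psi$ is concave, the exact version with $L=\max\{2,d_1,\dots,d_k,4k/\epsilon\}$ is $\epsilon$-accurate after $16kL^4/\epsilon$ steps, whatever the conditioning of the inputs. If in addition $I\preceq C_i\preceq\kappa I$, the stochastic version with $L=\kappa$ is $\epsilon$-accurate in expectation after $T=8k\kappa^4/\epsilon$ steps and $O(T^3)$ sampled gradients.
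\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:fw} with $\Psi^2/\Psi_*^2\ge1-2\log(\Psi_*/\Psi)$.
\end{proof}

For tensor-variate inputs, one sampled gradient costs $O(\sum_jd_j^3)$ operations, counting an eigendecomposition as cubic. The full Kronecker product is never formed.

\section{Hardness}
We call a class of instances with rational data \emph{hard to approximate} if, for some polynomial $p$, it is NP-hard to compute $\Psi_*^2$ within relative error $1/p(N)$, where $N$ is the input size. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm finds $\epsilon$-accurate points for such a class in time polynomial in $N$ and $1/\epsilon$. Throughout this section, $\Ec$ is the nonempty edge set of a graph on $\{1,\dots,n\}$.

\subsection{Just above effective order two}
\begin{theorem}\label{thm:hard3}
For every $\delta>0$, the instances with $k=3$, positive definite tensor-variate inputs and $\keff\le2+\delta$ are hard to approximate.
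\end{theorem}

The first two factors in the reduction are noncommuting, and are chosen so that on their own they make every pair $X_1=X_2$ optimal. An arbitrarily weak third factor then decides between these pairs. We use the following classical result.

\begin{theorem}[\citealp{ms}]\label{thm:ms}
If the graph has clique number $\omega$, the maximum of $\sum_{\{u,v\}\in\Ec}x_ux_v$ over probability vectors $x$ is $\half(1-1/\omega)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard3}]
Fix a rational $\theta\in(0,1)$ with $2\theta^2\le\delta$. Let $d_1=d_2=n$ and $d_3=2|\Ec|$, and assign two coordinates of $\reals^{d_3}$ to each edge. For an edge $\{u,v\}$, let $f_{uv}$ have entries $+1$ and $-1$ in its two coordinates and zeros elsewhere. For a non-edge, let $f_{uv}=0$. Let $e_u$ be the standard basis of $\reals^n$ and $\one$ the all-ones vector. For each pair $u<v$ and sign $s=\pm1$, define
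\[
a_{uvs}=e_u+se_v,\qquad c_{uvs}=\one+s\theta f_{uv},\qquad C_{uvs}=(a_{uvs}a_{uvs}^T+\eta^2I)^{\otimes2}\otimes\diag(c_{uvs})^2 .
\]
Give these $m=n(n-1)$ inputs equal weights. For $\eta>0$ they are positive definite. Moreover $\Delta_3\le4\log\frac{1+\theta}{1-\theta}$, so $\theta_3\le\theta$ and $\keff<2+2\theta^2\le2+\delta$.

We first compute the optimum for $\eta=0$. The first two factors contribute $\sqrt{(a^TX_1a)(a^TX_2a)}$ to the fidelity with an input built from $a=a_{uvs}$. This does not decrease when $X_1$ and $X_2$ are both replaced by their average $X$. By~\eqref{eq:subadd}, we may take $X_3=\diag(z)^2$ for a nonnegative unit vector $z$. Maximizing over $z$ gives
\[
m\Psi_*=\max_{X\in\Dc_n}\Bigl\|\sum_{u<v,\,s}(a_{uvs}^TXa_{uvs})\,c_{uvs}\Bigr\|_2=\max_{X\in\Dc_n}\Bigl\|2(n-1)\one+4\theta\sum_{\{u,v\}\in\Ec}X_{uv}f_{uv}\Bigr\|_2 .
\]
The vectors $\one$ and $f_{uv}$ are mutually orthogonal. Also $X_{uv}^2\le X_{uu}X_{vv}$, with equality for a rank-one matrix with the same diagonal. Theorem~\ref{thm:ms} therefore gives
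\[
(m\Psi_*)^2=8(n-1)^2|\Ec|+16\theta^2(1-1/\omega).
\]
Different clique numbers give values of $\Psi_*^2$ that differ by a relative amount $\Omega(\theta^2n^{-6})$. Also $\Psi_*\ge2/n$.

Now take $\eta=\theta^2n^{-10}$. At $\eta=0$, the first two factor fidelities are at most $\sqrt2$ and the third is at most $2n$. By monotonicity and~\eqref{eq:subadd}, adding $\eta^2I$ raises each of the first two by an amount between $0$ and $\eta\sqrt n$. Hence $\Psi_*$ changes by $O(\eta n^{3/2})$, which is a relative change of $O(\theta^2n^{-15/2})$. For large $n$, an approximation of $\Psi_*^2$ within relative error $\theta^2n^{-7}$ thus determines $\omega$.
\end{proof}

\subsection{The nearest Kronecker product}
\begin{theorem}\label{thm:hard2}
The instances with $k=2$ and a single positive definite input $C$ are hard to approximate.
\end{theorem}
\begin{proof}
We reduce from computing the independence number $\alpha$. Let $d_1=d_2=2n$, and split each factor into $n$ blocks of dimension two. The product space splits into four-dimensional subspaces $V_{uv}$, where $V_{uv}$ is the product of block $u$ of the first factor and block $v$ of the second. Let $V=\bigoplus_uV_{uu}\cong\reals^n\otimes\reals^4$.

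Let $U$ be the swap $x\otimes y\mapsto y\otimes x$ on $\reals^2\otimes\reals^2$. For $2\times2$ matrices $A$ and $B$, we have $\tr(U(A\otimes B))=\tr(AB)\le\nu:=\norm A_F\norm B_F$. Hence
\begin{equation}\label{eq:swap}
\norm{U-A\otimes B}_F^2\ge4-2\nu+\nu^2\ge3 .
\end{equation}
With $W$ the adjacency matrix of the graph, define
\[
C_0=I_V+\tfrac1nW\otimes U,\qquad C=C_0\oplus\eta^2I_{V^\perp},\qquad\gamma=\frac1{32n^2},\qquad\eta=\frac{\gamma}{9n^2}.
\]
The operator norm of $W$ is at most $n-1$, so $C\succ0$. We claim that
\begin{equation}\label{eq:alpha}
1+\eta(\alpha-1)\le\Psi_*/2\le1+\eta(\alpha-\tfrac34).
\end{equation}
Since $1/\eta$ is polynomial in $n$, this proves the theorem.

\emph{Lower bound.} Let $X_1=X_2$ equal $I/(2\alpha)$ on the blocks of a maximum independent set, and zero elsewhere. The compression of $C$ to the range of $X_1\otimes X_2$ has eigenvalue $1$ with multiplicity $4\alpha$, and eigenvalue $\eta^2$ with multiplicity $4\alpha(\alpha-1)$. Hence $\Psi=2+2\eta(\alpha-1)$.

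\emph{Upper bound.} Let $X,Y\in\Dc_{2n}$ have $2\times2$ blocks $X_{uv}$ and $Y_{uv}$. Define unit vectors $x,y\in\reals^n$ by $x_u=\sqrt{\tr X_{uu}}$ and $y_u=\sqrt{\tr Y_{uu}}$. The compression of $X\otimes Y$ to $V$ is the block matrix $M=[X_{uv}\otimes Y_{uv}]_{u,v}$. By~\eqref{eq:cong} and~\eqref{eq:subadd},
\begin{equation}\label{eq:split}
F(X\otimes Y,C)\le F(M,C_0)+\eta\sum_{u\ne v}\tr X_{uu}^{1/2}\tr Y_{vv}^{1/2}\le F(M,C_0)+2\eta\sum_{u\ne v}x_uy_v .
\end{equation}
The polar decomposition of $M^{1/2}C_0^{1/2}$ gives square matrices $P$ and $R$ with $P^TP=M$, $R^TR=C_0$ and $\tr(P^TR)=F(M,C_0)$. Split them into column blocks $P_u$ and $R_u$ of width four. Then $R_u^TR_u=I_4$ and $\norm{P_u}_F=x_uy_u$. When $x_uy_u>0$, put $\hat P_u=2P_u/(x_uy_u)$ and $\rho_u=\norm{\hat P_u-R_u}_F$. Both $\hat P_u$ and $R_u$ have Frobenius norm $2$, so
\begin{equation}\label{eq:loss}
\tr(P_u^TR_u)=x_uy_u\bigl(2-\rho_u^2/4\bigr).
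\end{equation}

We show that $J=\{u:x_uy_u>0,\ \rho_u<\frac1{2n}\}$ is an independent set. Suppose that $u,v\in J$ are adjacent. Then $\hat P_u^T\hat P_v$ is a Kronecker product, whereas $R_u^TR_v=U/n$. By~\eqref{eq:swap},
\[
\frac{\sqrt3}{n}\le\norm{\hat P_u^T\hat P_v-R_u^TR_v}_F\le\rho_u+\rho_v+\rho_u\rho_v<\frac1n+\frac1{4n^2},
\]
which is impossible. Thus $|J|\le\alpha$.

Let $D$ be the diagonal projection onto the coordinates outside $J$. Combining~\eqref{eq:split} and~\eqref{eq:loss} gives
\[
\half F(X\otimes Y,C)\le x^T\bigl((1-\eta)I-\gamma D+\eta\one\one^T\bigr)y .
\]
The matrix in parentheses is positive semidefinite, so the right side is at most its largest eigenvalue. For a unit vector $z$ with $r=\norm{Dz}_2$, we have $(\one^Tz)^2\le(\sqrt\alpha+\sqrt n\,r)^2\le\alpha+3nr$. The largest eigenvalue is therefore at most
\[
1-\eta+\eta\alpha+\max_r\,(3n\eta r-\gamma r^2)=1+\eta(\alpha-1)+\eta/4 .
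\]
This proves~\eqref{eq:alpha}.
\end{proof}

The same proof applies to complex Hermitian factors, with adjoints in place of transposes and real parts of traces. So it is also NP-hard to compute, to inverse-polynomial accuracy, the largest fidelity between an explicitly given bipartite quantum state and a product of two mixed states.

\section{Discussion}
The convexity observed by \citet{ws} belongs to a larger convex regime, whose boundary for tensor-variate inputs is $\keff=2$. Up to this value, the Kronecker barycenter is unique and a projection-free method finds it. Any larger bound on $\keff$ admits both spurious local minima and NP-hard instances. For two factors, convexity survives a constant multiplicative departure from the model in every dimension, while arbitrary inputs make the problem NP-hard.

Three questions remain open. First, the best constant in Theorem~\ref{thm:robust} lies between $8$ and $9+4\sqrt5$, and we have not determined it. Second, the hard instances of Theorem~\ref{thm:hard3} have two diameters that grow with the input size. We do not claim hardness for a fixed tuple of finite diameters, where Theorem~\ref{thm:sharp} only provides spurious minima. Third, we have not optimized the exponents in Corollary~\ref{cor:fw}. The Hessian~\eqref{eq:hess} is negative definite when $\keff<2$, which suggests that linearly convergent and variance-reduced methods should be available in that range.

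\end{document}
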